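# Optimal Routing under Cascading Failures Is Uncomputable, Even Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Savla, Como and Dahleh for cascading failures in single-commodity network flows. Each node routes its inflow using local information, while an adversary reduces link capacities. The central problem is to find the largest margin of resilience that a distributed routing policy can achieve. We determine its approximability on general topologies up to a polylogarithmic factor. On networks with $m$ links, a policy with constant split ratios, found in polynomial time, is within a factor $m$ of optimal. If cycles are allowed, no algorithm, whatever its running time, approximates the optimal margin within a factor $O(m/\log^4 m)$. This remains true when out-degrees are at most two and policies are required to be continuous and piecewise linear. Moreover, there are networks whose optimal margin is $\Omega(m/\log^2 m)$ but on which every computable policy has margin $O(\log m)$. On acyclic networks, deciding whether the optimal margin exceeds a threshold is NEXP-complete, and approximating it within $m^{1-\varepsilon}$ is NEXP-hard for every fixed $\varepsilon\in(0,1)$. The same approximation is NP-hard when policies are required to be flow monotone.

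## I. Introduction

In a transportation or data network, flow diverted from a failed link can overload other links and start a cascade. It is therefore natural to ask how much damage the best local routing rule can withstand. For several continuous-time models the answer is a simple graph parameter. It is the smallest node residual capacity under locally responsive routing [2], and the min-cut residual capacity when flow control is also available [3]. See [4] for a survey.

Savla, Como and Dahleh [1] posed the question for a model in which links fail irreversibly and routers do not observe the disturbance. Their Backward Propagation Algorithm gives an upper bound on the margin of resilience of acyclic networks. They proved that the bound is attained on symmetric trees, and on trees of out-degree at most three for which the associated policy is flow monotone. They left open both general topologies and efficient exact or approximate computation. Later work on a closely related model showed that adding capacity can reduce resilience [5]. We know of no earlier complexity lower bound for the problem of [1].

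Neighbouring problems have moderate complexity. Static robust and reroutable flow problems are NP-hard [6], [7]. For local failover without capacities, perfectly resilient rules can be found in polynomial time when they exist [8], and verifying given rules is coNP-complete [9]. Undecidability is known for the stability of multiclass queueing networks under a given priority policy [10], and for network coding [11]. In [1] there is only one commodity, nodes have no memory, and each link fails at most once.

Our contributions are as follows. First, we observe that the optimal margin can be approximated in polynomial time within a factor equal to the number $m$ of links. Second, we prove that on networks with cycles no algorithm achieves a factor $O(m/\log^4 m)$. Third, we exhibit networks on which every computable policy is worse than optimal by a factor $\Omega(m/\log^3 m)$. Finally, we prove that the acyclic problem is NEXP-complete, and NEXP-hard to approximate within $m^{1-\varepsilon}$. The results concern worst-case networks and do not cover trees.

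The source of hardness is classical: players who see different data must give consistent answers. This idea underlies the NEXP-hardness of games with incomplete information [12] and of decentralized Markov decision processes [13]. It also underlies the undecidability of distributed synthesis [14]; see [15] for a recent version based on counter machines. Forcing uncomputable solutions by means of inseparable sets is familiar from tilings [16]. In those settings the input includes a program or a logical specification. Here it is only a capacitated graph and an inflow, and *every* node is controlled by the policy. The new ingredient is a way to make capacities alone enforce a specification, even though the policy can divert flow away from any particular part of the network.

Section II recalls the model, Section III states the results, and Section IV proves them. Section V concludes, and the appendix proves membership in NEXP. We write $[x]^+=\max\{x,0\}$. The head of a link $e$ is $\tau_e$, and $\mathcal E_v^+$ and $\mathcal E_v^-$ are the sets of links leaving and entering a node $v$.

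## II. Dynamical Model and Problem Formulation

We use the model of [1] with one origin and one destination. A network $\mathcal N=(\mathcal V,\mathcal E,C)$ is a directed multigraph with $m$ links of positive capacity. The origin $0$ has no incoming links, the destination $n$ has no outgoing links, and every node is on a route from $0$ to $n$. The origin receives a constant inflow $\lambda>0$, smaller than the min-cut capacity.

At time $t$, the sets of active nodes and links are $\mathcal V(t)$ and $\mathcal E(t)$. Initially everything is active and $C(0)=C$. The destination is always active, and inactive links carry no flow. Put $\lambda_0(t)=\lambda$ and $\lambda_v(t)=\sum_{e\in\mathcal E_v^-}f_e(t)$ for $v\ne0$, and let $\mathcal E_v^+(t)=\mathcal E_v^+\cap\mathcal E(t)$. The dynamics is

$$\mathcal E(t+1)=\{e\in\mathcal E(t): f_e(t)<C_e(t),\ \tau_e\in\mathcal V(t)\},\tag{1}$$

$$\mathcal V(t+1)=\{n\}\cup\{v\in\mathcal V(t):\mathcal E_v^+(t)\neq\emptyset\},\tag{2}$$

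$$f_e(t+1)=G_e^v\big(\mathcal E_v^+(t),\lambda_v(t)\big),\qquad e\in\mathcal E_v^+(t+1),\tag{3}$$

$$C(t+1)=C(t)-\delta(t+1).\tag{4}$$

The *disturbance* satisfies $\delta(t)\ge0$ and $\sum_t\delta(t)\le C$. Its *magnitude* is $\sum_{t,e}\delta_e(t)$. An active link is *overloaded* at time $t$ if $f_e(t)\ge C_e(t)$. A link or node *fails* when it becomes inactive.

**Definition 1.** A *policy* $\mathcal G$ consists of functions $G^v(\mathcal J,\cdot):\mathbb R_+\to\mathbb R_+^{\mathcal J}$, for $v\ne n$ and $\emptyset\ne\mathcal J\subseteq\mathcal E_v^+$, together with an initial flow $f(0)$. We require

$$\sum_{e\in\mathcal J}G_e^v(\mathcal J,\mu)=\mu,\qquad G_e^v(\mathcal J,\mu)\le G_e^v(\mathcal K,\mu)\quad\text{for }e\in\mathcal K\subseteq\mathcal J.\tag{5}$$

The flow $f(0)$ must be an equilibrium of (3) with $f_e(0)<C_e$ for all $e$.

The inequality in (5), called link monotonicity, is automatic at nodes with at most two outgoing links.

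A policy has *constant ratios* if all the functions $G^v(\mathcal J,\cdot)$ are linear. It is *piecewise linear* if they are continuous and piecewise linear with finitely many pieces, and *flow monotone* if they are nondecreasing. It is *computable* if $f(0)$ and these functions can be evaluated by an algorithm, either exactly in rational arithmetic or to any accuracy in the sense of computable analysis.

**Example 1.** Let a node $u$ have constant inflow $\mu$ and two outgoing links. One leads to a node $v$ whose only outgoing link is $e$. The other, a *fuse* of capacity at most $\mu$, leads to a node $v'$ that stays active. Suppose these links are in equilibrium until $e$ is overloaded at time $t$.

Then $e$ is inactive at $t+1$, the node $v$ at $t+2$, and the link $(u,v)$ at $t+3$. At time $t+4$ the fuse carries the whole flow $\mu$, under any policy. It is overloaded but still active, so this flow reaches $v'$. From $t+5$ on, the fuse is inactive. Thus a failure downstream of $u$ forces a single pulse into $v'$.

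### A. Problem Formulation

**Definition 2.** The dynamics is *transferring* if $\lambda_n(t)\to\lambda$. The *margin of resilience* $\mathcal R(\mathcal N,\lambda,\mathcal G)$ is the infimum of the magnitudes of the disturbances under which it is not transferring.

The problem posed in [1] is to compute

$$\mathcal R^*(\mathcal N,\lambda)=\sup_{\mathcal G}\mathcal R(\mathcal N,\lambda,\mathcal G)\tag{6}$$

and to find a policy that attains it. An algorithm *approximates $\mathcal R^*$ within a factor $\alpha(m)$* if, on every instance with rational data, it halts and returns a number in $[\mathcal R^*/\alpha(m),\mathcal R^*]$.

## III. Main Results

### A. A Simple Bound

Let $\gamma$ be the largest $s\ge0$ such that the capacities $[C_e-s]^+$ admit a flow of value $\lambda$. Then $\gamma>0$.

**Proposition 1.** *For every network, $\gamma\le\mathcal R^*(\mathcal N,\lambda)\le m\gamma$. The number $\gamma$, and a policy with constant ratios and margin at least $\gamma$, can be computed in polynomial time.*

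This policy merely delays the first failure of a link that carries flow. The next results show that, in the worst case, one can do little better.

### B. General Networks

**Theorem 1.** *No algorithm approximates $\mathcal R^*$ within a factor $O(m/\log^4m)$ on networks that may contain cycles. This holds even for out-degree at most two and integer data bounded by a polynomial in $m$. It also holds if the supremum in (6) is restricted to any class that contains the piecewise linear policies.*

Consequently, every computable upper bound on $\mathcal R^*$ is loose by more than this factor on some networks. The next theorem concerns the policies themselves.

**Theorem 2.** *There is a sequence of networks with cycles, with out-degree at most two and $m\to\infty$, on which $\mathcal R^*=\Omega(m/\log^2m)$ while every computable policy has margin $O(\log m)$.*

### C. Acyclic Networks

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and consider acyclic networks.*

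1. *Given a rational threshold $\kappa$, deciding whether $\mathcal R^*>\kappa$ is NEXP-complete.*
2. *Approximating $\mathcal R^*$ within a factor $m^{1-\varepsilon}$ is NEXP-hard, even if (6) is restricted to a class that contains the piecewise linear policies.*
3. *If (6) is restricted to any class that contains the policies with constant ratios, such as the flow monotone policies, then approximation within $m^{1-\varepsilon}$ is NP-hard.*

*All hardness statements hold for out-degree at most two and integer data bounded by a polynomial in $m$.*

**Remark 1.** Since $\mathrm P\ne\mathrm{NEXP}$, part 2 rules out polynomial-time approximation without any unproved assumption. Part 3 concerns networks and policies that meet the degree and monotonicity conditions of [1, Theorem 2]. The networks are not trees.

### D. Timing Formulas

All three theorems follow from one construction. The adversary will trigger events at times $t_0,\dots,t_r$. Some nodes, called players, learn some of the *lags* $x_i=t_0-t_i$ and must each answer with one bit.

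**Definition 3.** A *timing formula* $\Phi$ has integer variables $x_1,\dots,x_r$, with $x_0=0$. It has finitely many Boolean variables $y_j$, each with a dependency set $D_j\subseteq\{1,\dots,r\}$. Its *atoms* are of two kinds:

- *lag atoms* "$x_i-x_{i'}=d$", where $i\ne i'$ belong to $\{0,\dots,r\}$ and $d\in\{0,1\}$;
- *answer atoms* "$y_j=a$", where $a\in\{0,1\}$.

The formula is a finite list of nonempty *forbidden sets* $F$ of atoms. A *solution* is a family of functions $y_j:\mathbb Z^{D_j}\to\{0,1\}$ such that, for every $x\in\mathbb Z^r$, each forbidden set contains a false atom. The *size* of $\Phi$ is

$$\ell=r+1+\sum_j(1+|D_j|)+\sum_F|F|.$$

**Proposition 2.** *Given $\Phi$ and an integer $B\ge2$, one can construct an acyclic network $\mathcal N_a$ and a network $\mathcal N_c$, with an inflow $\lambda$, in time polynomial in $\ell$ and $B$. Both have out-degree at most two and integer data polynomial in $m$. For an explicit $L=O(\log(\ell B))$, both satisfy $\ell B\le m=O(\ell^2L^2B)$. With $\kappa=200\ell^2L$, the following hold.*

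1. *Suppose $\Phi$ has a solution in which each $y_j$ depends only on which of its arguments are zero. Then $\mathcal N_a$ has a piecewise linear policy with margin at least $B$. If $r=0$, this policy has constant ratios.*
2. *Suppose $\Phi$ has a solution in which each $y_j$ vanishes whenever one of its arguments is negative. Then $\mathcal N_c$ has a policy with margin at least $B$. If every $y_j$ has finite support, this policy is piecewise linear.*
3. *If some policy on $\mathcal N_a$ or $\mathcal N_c$ has margin greater than $\kappa$, then $\Phi$ has a solution. If that policy is computable, then $\Phi$ has a computable solution.*

## IV. Proofs of the Main Results

### A. Proof of Proposition 1

**Lemma 1.** *Let $0\in\mathcal U\subseteq\mathcal V\setminus\{n\}$. Suppose that, from some time on, the residual capacities of the active links leaving $\mathcal U$ sum to at most $c<\lambda$. Then the dynamics is not transferring.*

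*Proof.* There are finitely many failures. After the last one, no active link is overloaded, and every node other than $n$ forwards all of its inflow. Let $Q(t)$ be the total flow on links whose head is outside $\mathcal U$. For large $t$,

$$0\le Q(t+1)\le c+Q(t)-\lambda_n(t).$$

This is incompatible with $\lambda_n(t)\to\lambda$. ∎

For $s>\gamma$, remove $\min\{s,C_e\}$ from every link at time 1. Some cut then has capacity below $\lambda$. By Lemma 1, $\mathcal R^*\le ms$, and hence $\mathcal R^*\le m\gamma$.

Conversely, take a flow $f$ of value $\lambda$ with $f_e\le[C_e-\gamma]^+$, and put $f(0)=f$. Let each node split its inflow among its active links in proportion to $f$, or equally if $f$ vanishes on all of them. This rule satisfies (5). Under a disturbance of magnitude less than $\gamma$, induction on time shows that no link in the support of $f$ fails and that the flow remains $f$.

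Finally, $\gamma$ and $f$ can be found by solving one linear program for each interval between consecutive values in $\{0\}\cup\{C_e:e\in\mathcal E\}$. ∎

### B. The Networks of Proposition 2

A policy can avoid any single test by sending no flow to it. We therefore use many copies of a test, with too little spare capacity to starve them all. Within each copy, a chain of relays amplifies a cheap failure into a large pulse. The pulses drive a checking mechanism that is too expensive for the adversary to attack directly.

**Parameters.** Let $L$ be the least positive integer with $2^L\ge40000\,\ell^2BL$. Set

$$H=100\ell L,\qquad N=HB,\qquad M=4NH,\qquad W=2^LH.$$

Then $L\ge3$, and

$$\ell M\le W/100,\qquad B\le M/H\le W/H,\qquad (N+2B)H\le M/2.\tag{7}$$

A link whose capacity is not specified below is *wide*, with capacity $6(r+1)\lambda$. The inflow $\lambda$ is defined in (8). A *tree* is an out-tree with out-degrees at most two and size linear in its number of leaves. A *delay node* has a single outgoing link.

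**Components.** A *switch* of capacity $c$ is a node whose only outgoing link goes to $n$ and has capacity $c$.

A *relay* $\rho$ of weight $w_\rho$ that *watches* a node $v$ and *targets* a node $v'$ consists of two nodes $p_\rho,u_\rho$ and three links:

- a *feed* $(p_\rho,u_\rho)$ of capacity $(1+1/H)w_\rho$;
- a wide link $(u_\rho,v)$;
- a *fuse* $(u_\rho,v')$ of capacity $w_\rho/H$.

It *fires* when its fuse carries its whole feed flow, as in Example 1.

**The block.** A block has four parts. They refer to a node $o_*$ outside the block, defined below.

*(a) Chains.* For each $i=0,\dots,r$ there are switches $s_{i,0},\dots,s_{i,L}$. For $k<L$, one relay of weight $2^kH$ watches $s_{i,k}$ and targets $s_{i,k+1}$. A relay of weight $W$ that watches $s_{i,L}$ is called an *$i$-emitter*. The emitters are listed in (b) and (c), and each mention there creates a new one. The capacity of $s_{i,k}$ is $(J+\tfrac14)2^kH$, where $J$ is the number of relays watching it.

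*(b) Atoms.* Every lag atom in $\Phi$, and both answer atoms of every $y_j$, get a switch and a *gate*. The switch has capacity $3W/2$ for a lag atom and $W/4$ for an answer atom. The gate is a node with one link to this switch and one link to $o_*$.

For the atom $x_i-x_{i'}=d$, an $i'$-emitter targets the gate. An $i$-emitter targets the gate if $d=0$, and targets a delay node leading to the gate if $d=1$.

*(c) Players.* Each $y_j$ gets a *player* $z_j$, which is a node with links to the gates of $y_j=0$ and $y_j=1$. A $0$-emitter targets a delay node leading to $z_j$. For each $i\in D_j$, an $i$-emitter targets a *sensor* of its own.

- In $\mathcal N_a$, a sensor is one node, with a link to $z_j$ and a link to $n$.
- In $\mathcal N_c$, a sensor consists of two nodes. Each has a link to $z_j$ and a link of capacity $\lambda$ to the other. The emitter targets the first node.

This is the only difference between the two networks.

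*(d) Alarms.* For each forbidden set $F$ there is a tree with a new root $g_F$, whose leaves are the switches of the atoms in $F$. An *alarm* relay of weight $M$ watches $g_F$ and targets $o_*$.

The number $K$ of relays in a block satisfies $K\le\ell L=H/100$.

**The network.** Take $N$ copies of the block. For each of the $K$ relays $\rho$ of the block, add:

- a node $o_\rho$, with an *overflow link* to $n$ of capacity $(N+2B)w_\rho$;
- a link to $o_\rho$ from each of the $N$ copies of $p_\rho$;
- a tree whose leaves are these $N$ copies;
- a *supply link* of capacity $2Nw_\rho+B$ entering the root of this tree.

The tails of the supply links are the leaves of a tree rooted at the origin. The node $o_*$ is $o_\rho$ for one fixed relay $\rho$ of weight $H$. Finally, put

$$\lambda=\sum_\rho 2Nw_\rho.\tag{8}$$

There are $O(N\ell L)=O(\ell^2L^2B)$ links, and $2^L$ is polynomial in $\ell$ and $B$. This gives the claims on size and data. The equilibrium constructed in Section IV-C exists for every $\Phi$, so $\lambda$ is below the min-cut capacity.

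Call the supply and overflow links *critical*. Call a node *durable* unless it is a switch, a node $u_\rho$, or a node of an alarm tree. Every durable node other than $n$ has a wide or critical link to a durable node.

**Lemma 2.** *Consider any policy, and any disturbance that removes less than $\lambda$ from each wide link.*

1. *No wide link is ever overloaded.*
2. *Suppose no critical link is overloaded before time $t$. Then all durable nodes, and all wide or critical links entering them, are active at time $t$. Up to that time, the supply links carry their initial flows and each $p_\rho$ has its initial inflow.*
3. *If a critical link is ever overloaded, the dynamics is not transferring.*

*Proof.* 1) Links in trees and relays, and links leaving delay nodes or nodes $p_\rho$, carry at most $\lambda$.

In a cyclic sensor, let $a(t)$ be the flow from the first node to the second, and $b(t)$ the flow back. Then $a(t+1)\le\lambda+b(t)$ and $b(t+1)\le a(t)$. If the first link is active at time $t+1\ge2$, it was not overloaded at $t-1$, so $b(t)<\lambda$. Also $a(0),b(0)<\lambda$. Hence $a,b\le2\lambda$ at all times, and a sensor delivers at most $5\lambda$ to its player.

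Therefore every wide link carries at most $(5r+2)\lambda$, which is at least $\lambda$ below its capacity.

2) This follows from part 1 and (1)–(3) by induction on time.

3) Suppose the supply link of $\rho$ fails, and let $\mathcal U$ be the node set of the origin's tree. The active links leaving $\mathcal U$ have total capacity at most $\lambda-2Nw_\rho+KB<\lambda$.

Suppose instead that the overflow link of $\rho$ fails. Add to $\mathcal U$ the node $o_\rho$ and the tree of $\rho$, including its leaves. The active links leaving $\mathcal U$ are then other supply links and feeds of $\rho$. Their total capacity is at most

$$\lambda-2Nw_\rho+KB+(N+B)w_\rho<\lambda,$$

because $K\le w_\rho$ and $2B<N$. In both cases Lemma 1 applies. ∎

### C. Proof of Proposition 2, Parts 1 and 2

**The policy.** Choose distinct primes $P_1,\dots,P_r$ larger than $\ell NW$. When both outgoing links of a node are active, it routes as follows.

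- The origin's tree and the trees behind the supply links use constant ratios that deliver $2w_\rho$ to each copy of $p_\rho$.
- Each $p_\rho$, and each node of an alarm tree, splits equally.
- Each $u_\rho$ sends everything to the node it watches.
- Each gate sends everything to its switch.
- Each node of a sensor fed by an $i$-emitter sends the fraction $1/P_i$ to its player.

If an $i$-emitter fires at time $t_i$, its sensor delivers $W\varphi_i(k)$ to the player at time $t_i+1+k$. In $\mathcal N_c$,

$$\varphi_i(k)=\frac{(P_i-1)^k}{P_i^{k+1}}\quad(k\ge0),\qquad\varphi_i(k)=0\quad(k<0).$$

In $\mathcal N_a$, $\varphi_i(0)=1/P_i$ and $\varphi_i(k)=0$ for $k\ne0$. So if the emitters fire at times $t_0,\dots,t_r$ and $x_i=t_0-t_i$, the inflow of $z_j$ at time $t_0+1$ is

$$\mu_j(x)=W\Big(1+\sum_{i\in D_j}\varphi_i(x_i)\Big).\tag{9}$$

Write $\mu_j(x)/W$ in lowest terms. In $\mathcal N_c$, the exponent of $P_i$ in the denominator is $[x_i+1]^+$. In $\mathcal N_a$, it is $1$ if $x_i=0$ and $0$ otherwise. Under the hypothesis of part 1 or 2, the number $\mu_j(x)$ therefore determines $y_j(x)$. Let $z_j$ send the whole inflow $\mu_j(x)$ to the gate of the true answer atom. Its action on other inflows is arbitrary.

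In $\mathcal N_a$, (9) takes finitely many values, so this rule has a piecewise linear extension. If $D_j=\emptyset$, it has a linear extension.

For $\mathcal N_c$, represent negative lags by $\infty$, with $\varphi_i(\infty)=0$. Then (9) is a continuous injection on the compact space $\{0,1,\dots,\infty\}^{D_j}$. Hence every point with finite coordinates has an isolated image. If $y_j$ has finite support, the inflows that require the answer $1$ form a finite set of isolated points among the values of (9). Again there is a piecewise linear extension.

In the initial equilibrium, each feed carries $w_\rho$ and each overflow link carries $Nw_\rho$. Fuses, sensors, players and gates carry nothing. Every link has spare capacity at least $1$. This equilibrium does not depend on the players' rules.

**No critical link is overloaded.** Fix a disturbance of magnitude less than $B$. Suppose that a critical link is first overloaded at time $t^*$. We consider only times up to $t^*$, so Lemma 2(2) applies. Fix a block.

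*Step 1: emitters.* By (7), the disturbance is smaller than the spare capacity of the feed and of the fuse of any emitter or alarm. The targets of these relays are durable. Each of them therefore stays in equilibrium until its watched node fails, and then fires exactly once.

All $i$-emitters of the block watch the same switch, so they fire simultaneously. Let $t_i$ be their firing time, with $t_i=t^*+1$ if they have not fired by $t^*$. Put $x_i=t_0-t_i$, and evaluate all atoms at $x$ using the given solution. The links inside cyclic sensors carry at most $W<\lambda-B$, so they do not fail and (9) applies.

*Step 2: atoms.* The alarm trees deliver at most $\ell M\le W/100$ to any switch. At any time, all the sensors in the network together deliver at most $\ell NW/\min_iP_i\le1$.

The two pulses of a lag atom reach its gate simultaneously only if the atom is true. So the switch of a false lag atom carries at most $W+W/100<3W/2-B$. The switch of a false answer atom carries at most $1+W/100<W/4-B$. Thus *the switch of a false atom stays active*.

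The gate of a true atom receives pulses at one time only. Until then its switch carries at most $1+W/100$, so the switch is still active and the gate forwards the pulses to it. Consequently, gates send only sensor flow to $o_*$. The total over all blocks is at most $1$ at any time.

*Step 3: alarms.* Every forbidden set $F$ contains a false atom. Its switch stays active, and so does the path of wide links from $g_F$ to that switch. Hence no alarm fires.

*Step 4: critical links.* A block whose links receive total disturbance less than $1$ stays in equilibrium. There are fewer than $B$ other blocks, and in each of them $p_\rho$ sends at most $2w_\rho$ to $o_\rho$. The overflow link of $\rho$ therefore carries at most

$$(N+B)w_\rho+1<(N+2B)w_\rho-B.$$

The supply link carries $2Nw_\rho$, which is below its residual capacity. So no critical link is overloaded at $t^*$, a contradiction.

**The dynamics is transferring.** By Lemma 2(2), the origin never fails. After the last failure no emitter fires, so the flows through sensors, players and gates tend to zero. The rest of the network is acyclic and uses constant ratios, so $f(t)$ converges. Flow is conserved after the last failure, which gives $\lambda_n(t)\to\lambda$. The margin is therefore at least $B$. ∎

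### D. Proof of Proposition 2, Part 3

Fix any policy with margin greater than $\kappa$.

*Step 1: some block is almost fully loaded.* In the initial equilibrium, each supply link carries less than its capacity. By (8), the supply link of $\rho$ thus carries more than $2Nw_\rho-KB$. Less than $(N+2B)w_\rho$ of this leaves through $o_\rho$. Since $K\le w_\rho$, the $N$ feeds of $\rho$ together carry more than $(N-3B)w_\rho$.

Write the initial flow on the feed of $\rho$ in a given block as $(1+1/H-\eta_\rho)w_\rho$. Feasibility gives $\eta_\rho>0$. The average of $\eta_\rho$ over the blocks is less than $1/H+3B/N=4/H$. Hence some block satisfies

$$\sum_\rho\eta_\rho\le\frac{4K}{H}\le\frac1{25}.\tag{10}$$

Fix this block. Its feeds carry at least $(1-\eta_\rho)w_\rho\ge\frac{24}{25}w_\rho$. Each fuse initially carries less than $w_\rho/H$, so each relay also sends at least $(1-\eta_\rho)w_\rho$ to the node it watches.

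*Step 2: the attacks.* Given $x\in\mathbb Z^r$, choose times $t_0,\dots,t_r\ge1$ with $t_0-t_i=x_i$. At time $t_i$, remove the entire capacity of the link of $s_{i,0}$ in the fixed block. The magnitude is $(r+1)\cdot\frac54H\le\kappa$, so the dynamics is transferring.

By Lemma 2, no critical link is ever overloaded and all durable nodes stay active. Each $p_\rho$ has constant inflow and keeps its link to $o_\rho$. Each feed therefore keeps its initial flow until $u_\rho$ fails. In particular, a relay stays in equilibrium until its watched node or its target fails.

*Step 3: the emitters fire on schedule.* Chain $i$ is in equilibrium before $t_i$, and the link of $s_{i,0}$ is overloaded at $t_i$.

Suppose that the link of $s_{i,k}$ is overloaded at time $t$, while everything further along the chain is still in equilibrium. By Example 1, the relays watching $s_{i,k}$ fire at $t+4$. If $k<L$, then $s_{i,k+1}$ is unaffected until this pulse arrives. Put $w=2^{k+1}H$, and let $J$ be the number of relays watching $s_{i,k+1}$. By (10), its link carries at time $t+5$ at least

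$$\Big(J+\frac12-\frac1{25}\Big)w>\Big(J+\frac14\Big)w,$$

and is overloaded.

By induction, every $i$-emitter fires at time $t_i+5L+4$. Its fuse carries its initial flow before that time, the initial feed flow at that time, and nothing afterwards.

*Step 4: each player's answer depends only on its own lags.* A sensor receives flow only from its emitter. Its wide links never fail, and its internal links can fail only by overload. It is in equilibrium until its emitter fires, and the dynamics is time invariant. Its output is therefore a fixed function of $t-t_i$, the same for all the attacks.

It follows that the inflow of $z_j$ at time $t_0+5L+5$ depends only on $(x_i)_{i\in D_j}$. This inflow includes the pulse of the $0$-emitter, so it is at least $\frac{24}{25}W$. Both links of $z_j$ are active, so the way it is split also depends only on these lags.

Define $y_j\big((x_i)_{i\in D_j}\big)$ to be an answer whose gate receives at least $W/3$ from this split.

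*Step 5: true atoms destroy their switches.* A gate never sends as much as $W/100$ to $o_*$. Otherwise, by (7), the overflow link of $o_*$ would be overloaded. So if the inflow of a gate ever exceeds the capacity of its switch by $W/100$, that switch fails, unless it has failed already.

The gate of a true answer atom receives at least $W/3>W/4+W/100$. The gate of a true lag atom receives two simultaneous pulses, whose sum is at least $\frac{48}{25}W>3W/2+W/100$. Thus the switch of every true atom eventually fails.

*Step 6: the answers form a solution.* Suppose that all atoms of a forbidden set $F$ are true at some $x$. Under the corresponding attack, all leaves of the alarm tree fail, and hence so does $g_F$. The alarm fires and sends at least $\frac{24}{25}M$ into $o_*$. By (7), this overloads a critical link, contradicting Step 2. So the functions $y_j$ are a solution of $\Phi$.

*Step 7: computability.* Suppose that the policy is computable. The index of the chosen block is one integer. The failure times of the internal sensor links, measured from the firing of the corresponding emitter, are finitely many further constants, possibly infinite. They do not depend on $x$, so they can be built into an algorithm.

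Given these constants and $(x_i)_{i\in D_j}$, the two flows leaving $z_j$ in Step 4 are obtained from $f(0)$ by finitely many additions and evaluations of routing functions. Compute both to within $W/100$, and select the larger estimate. The selected flow is at least $\frac{12}{25}W-\frac{2}{100}W>W/3$. This is a computable choice of $y_j$ in Step 4. ∎

### E. Proofs of Theorems 1 and 2

A counter machine has finitely many states and $h$ nonnegative integer counters. It starts in state $q_0$ with all counters zero. Each nonterminal state $q$ has one of two instructions:

- increment counter $k$ and go to $q'$;
- if counter $k$ is zero, go to $q'$, and otherwise decrement it and go to $q''$.

These machines effectively simulate Turing machines [17]. We also use the existence of disjoint recursively enumerable sets $S_0,S_1$ of nonnegative integers that no decidable set separates [18]. Together, these facts imply that no algorithm that always halts can distinguish machines that accept from machines that reject.

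Given a machine, let $r=2h$, and write $\xi=(x_1,\dots,x_h)$ and $\zeta=(x_{h+1},\dots,x_{2h})$. For each state $q$, introduce a Boolean variable $A_q$ depending on $\xi$ and a variable $A_q'$ depending on $\zeta$. For each counter $k$, introduce $Z_k$ depending on $\xi_k$ alone. Let $\mathbf 1_k$ be the $k$th unit vector. Impose the following implications.

- **(I)** If $\xi=0$, then $A_{q_0}$.
- **(II)** If $\xi=\zeta$ and $A_q$, then $A_q'$. If $\xi=\zeta$ and $A_q'$, then $A_q$.
- **(III)** For an increment instruction at $q$: if $\xi=\zeta+\mathbf 1_k$ and $A_q'$, then $A_{q'}$ and $Z_k$.
- **(IV)** For a test instruction at $q$: if $\xi_k=0$ and $A_q$, then $A_{q'}$. If $\xi=\zeta+\mathbf 1_k$, $A_q$ and $Z_k$, then $A'_{q''}$.

Each vector equation is a conjunction of lag atoms. An implication with a single conclusion corresponds to the forbidden set made of its premises and its negated conclusion. So these rules define a timing formula.

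**Lemma 3.** *In every solution of (I)–(IV), $A_q(c)=1$ whenever the run visits state $q$ with counter vector $c$. Conversely, one solution is obtained as follows. Let $A_q=A_q'$ be the indicator of the counter vectors visited in state $q$, and let $Z_k$ be the indicator of the positive values taken by counter $k$.*

*Proof.* For the first claim, (II) gives $A_q=A_q'$. We show by induction along the run that $A_q(c)=1$, and that $Z_k(v)=1$ for every positive value $v$ taken so far by counter $k$.

The base case is (I). Increments are handled by (III), and zero tests by the first rule of (IV). A decrement starts from a positive value at which $Z_k=1$ by induction, so the second rule of (IV) applies. A decrement produces no new counter value.

For the converse, the premises of each rule identify a step of the actual run, or its initial configuration, or are the trivial case (II). The conclusion then holds by definition. In (IV), the premise $Z_k$ guarantees that $\xi_k>0$. ∎

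*Proof of Theorem 1.* Add the forbidden set $\{A_{q_{\rm rej}}=1\}$, where $q_{\rm rej}$ is the rejecting state, and build $\mathcal N_c$.

If the machine accepts, Lemma 3 gives a solution whose functions have finite support and vanish at negative arguments. By Proposition 2(2), some piecewise linear policy has margin at least $B$. If the machine rejects, there is no solution. By Proposition 2(3), every policy then has margin at most $\kappa$.

Since $L=O(\log m)$, the size bound in Proposition 2 gives

$$\frac B\kappa=\Omega\Big(\frac{m}{\ell^4\log^3m}\Big).\tag{11}$$

Suppose that an algorithm achieves the factor $cm/\log^4m$ for some constant $c$. Given a machine, increase $B$ until $B/\kappa>cm/\log^4m$. This search terminates by (11). The algorithm then returns more than $\kappa$ if the machine accepts, and at most $\kappa$ if it rejects. This is impossible. ∎

*Proof of Theorem 2.* Fix a machine that enumerates $S_0$ and $S_1$ in the following sense. It has states $q^0$ and $q^1$, and its run visits $q^a$ with first counter equal to $v$ exactly when $v\in S_a$.

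Add to (I)–(IV) a variable $Y$ depending on $\xi_1$ alone, together with the forbidden sets

$$\{A_{q^1}=1,\ Y=0\},\qquad\{A_{q^0}=1,\ Y=1\}.$$

The solution in Lemma 3, with $Y$ the indicator of $S_1$, satisfies the hypothesis of Proposition 2(2). Hence $\mathcal R^*(\mathcal N_c,\lambda)\ge B$.

By Lemma 3, every solution has $Y=1$ on $S_1$ and $Y=0$ on $S_0$. So no solution is computable. By Proposition 2(3), every computable policy has margin at most $\kappa$.

Here $\ell$ is fixed. Letting $B\to\infty$ gives $B=\Omega(m/\log^2m)$ and $\kappa=O(\log m)$. ∎

### F. Proof of Theorem 3

A dependency quantified Boolean formula has universal variables $v_1,\dots,v_r$, existential variables $y_j$ with dependency sets $D_j$, and a matrix. It is true if there are functions $y_j\big((v_i)_{i\in D_j}\big)$ that satisfy the matrix for every $v$. Deciding truth is NEXP-complete [12]. The matrix may be taken in conjunctive normal form, by adding auxiliary existential variables that depend on all the $v_i$.

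Represent "$v_i$ is true" by the atom $x_i-x_0=0$, and "$v_i$ is false" by $x_i-x_0=1$. For each clause, forbid the set of atoms that assert the falsity of its literals.

If the formula is true, evaluate its functions with $v_i$ true exactly when $x_i=0$. This gives a solution of the kind required in Proposition 2(1). Conversely, any solution of the timing formula, restricted to $x\in\{0,1\}^r$, shows that the quantified formula is true.

Thus $\mathcal N_a$ has a piecewise linear policy of margin at least $B$ if the formula is true. If it is false, no policy has margin greater than $\kappa$.

Take $B=(2\ell)^c$, with $c$ a sufficiently large constant depending only on $\varepsilon$. Since $m\ge(2\ell)^c$, (11) gives $B/\kappa>m^{1-\varepsilon}$. The construction takes polynomial time. This proves part 2 and the hardness in part 1. Membership in NEXP is Lemma 4 in the appendix.

For part 3, take $r=0$. The source problem is then ordinary satisfiability, and the policy in Proposition 2(1) has constant ratios. ∎

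## V. Conclusions and Future Work

For the cascade model of [1], the optimal margin of resilience can be approximated within a factor $m$ in polynomial time. With cycles, no algorithm achieves $O(m/\log^4m)$, and near-optimal policies need not be computable. Without cycles, the threshold problem is NEXP-complete, and approximation within $m^{1-\varepsilon}$ is NEXP-hard. Tractable methods with substantially better guarantees must therefore restrict the instances or the policies, or change the model. Flow monotonicity alone is not enough unless $\mathrm P=\mathrm{NP}$.

Several questions remain open. Our networks operate close to their min-cut capacity. The proofs also use the timing in (1)–(3), including the fact that an overloaded link delivers its flow for one step. We do not know whether the results persist under light load or in continuous time. The complexity on trees, and the exact complexity for flow monotone policies, are also unresolved.

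## Appendix

**Lemma 4.** *For acyclic networks with rational data, deciding whether $\mathcal R^*>\kappa$ is in NEXP.*

*Proof.* In an acyclic network the flows settle after the last failure. The dynamics is then transferring exactly when the origin never fails [1, Proposition 2].

A *schedule* is a vector $\theta\in\{1,2,\dots,\infty\}^{\mathcal E}$. Replace the overload test in (1) by the test $t=\theta_e$. This defines active sets that do not depend on the policy, and flows $f^\theta(t)$ that do.

Call $\theta$ *fatal* if the origin fails. Call it *consistent* with the policy if:

- each link with $\theta_e<\infty$ is active at time $\theta_e$; and
- $f_e^\theta(t)<C_e$ whenever $e$ is active at a time $t\ne\theta_e$.

Its *cost* is $\sum_{e:\theta_e<\infty}[C_e-f_e^\theta(\theta_e)]^+$.

The overload times under any disturbance form a consistent schedule whose cost is at most the magnitude of the disturbance. Conversely, a consistent schedule is realized by $\delta_e(\theta_e)=[C_e-f_e^\theta(\theta_e)]^+$. The margin is therefore the infimum of the costs of the fatal consistent schedules.

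Let $\nu=|\mathcal V|$. If no further overload intervenes, the active sets settle within $2\nu+1$ steps of an overload, and the flows within $\nu$ more steps. Any gap longer than $4\nu$ before or between overloads can thus be shortened to $4\nu$ without affecting fatality, consistency or cost. It suffices to consider the exponentially many schedules whose finite entries are at most $4\nu m$, and times up to $4\nu(m+1)$. In particular, the infimum is a minimum over a finite set.

Introduce real variables for $f(0)$ and for these flows $f^\theta(t)$. For each $\theta$, $t$, $v\ne n$ and nonempty $\mathcal J\subseteq\mathcal E_v^+$, introduce a nonnegative vector representing $G^v(\mathcal J,\lambda_v^\theta(t))$. Require that:

- the conditions (3) and (5) hold, and $f(0)$ is a feasible equilibrium;
- equal inflows at the same node give equal routing vectors for each $\mathcal J$;
- every fatal schedule is inconsistent or has cost greater than $\kappa$.

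This is a Boolean combination of rational linear inequalities, of exponential size. Any policy with margin greater than $\kappa$ satisfies it.

Conversely, a satisfying assignment specifies the routing functions at finitely many inflows. Extend them by equal splitting at all other inflows. Since (5) is a separate condition for each inflow, the result is a policy, and its margin is greater than $\kappa$.

Satisfiability of Boolean combinations of linear inequalities is in NP: guess their truth values and solve a linear program. The problem is therefore in NEXP. ∎
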